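\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\epsilon}
\newcommand{\rst}{r^*}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dir}{\mathrm{dir}}

\title{The Approximation Threshold of k-Center over Sliding Windows Is Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The $k$-center problem over sliding windows asks for $k$ balls of smallest common radius that cover the last $N$ points of a stream. If points never expire, a $(2+\eps)$-approximation needs only about $k$ stored points in every metric. For sliding windows, the best factor in small space is known to be $4+\eps$ when distances come from an oracle and centers are stored points. That lower bound says nothing about algorithms that read coordinates, keep sketches or create new points.

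In this paper, we find the threshold without restricting the algorithm. For points in $\{0,2,4,6\}^d$ under the $L_\infty$-metric, every randomized algorithm with a factor below $3$ needs $N^{1/2-o(1)}$ bits, already for $k,d=N^{o(1)}$. Hence space polynomial in $k$, $d$ and $\log N$ does not suffice. For general finite metric spaces known in advance, we prove a lower bound exponential in $k$. The factor $3$ is tight, since $3+\eps$ is achievable in polynomial space in every norm, and the exponent $1/2$ is tight too. If the returned centers must be points of the window, the threshold is $4$.
\end{abstract}

\section{Introduction and problem statement}

The $k$-center problem summarizes a point set by $k$ congruent balls that are as small as possible. When the points arrive in a stream, the summary has to be computed in one pass and with little memory. In the sliding window model only the $N$ most recent points count. A basic question about this model is how much accuracy is lost because points expire.

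So far the answer has depended on what the algorithm may do with a point. If it can only store the point and query distances, the best factor in small space rises from $2+\eps$ to $4+\eps$~\cite{css,ghm-center}. Geometric algorithms can do more. Kim~\cite{kim} improved on the metric algorithms of~\cite{css} in Euclidean space, and his $1$-center algorithm returns a newly created point. For the Euclidean $1$-center problem it has since turned out that expiration causes no loss at all~\cite{ghm-meb}. One might therefore suspect that the loss comes from the oracle, and that it disappears whenever points have short descriptions.

In this paper, we consider unrestricted algorithms for points from a space that is known in advance, such as $\mathbb{R}^d$ with a norm. We show that expiration raises the threshold from $2$ to exactly $3$.

\subsection{Previous Work}

\textbf{The $k$-center problem in the static setting}.
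Gonzalez~\cite{gonzalez} gave a $2$-approximation for every metric. A smaller factor is $\mathrm{NP}$-hard, even for the $L_\infty$-metric~\cite{feder-greene}.

\noindent\textbf{The $k$-center problem in the streaming model}.
For insertion-only streams, McCutchen and Khuller~\cite{mk} and Guha~\cite{guha} obtained a $(2+\eps)$-approximation that stores $O((k/\eps)\log(1/\eps))$ points. Agarwal and Sharathkumar~\cite{as} proved the first lower bounds for the Euclidean $1$-center problem in high dimensions. Giliberti, Hajiaghayi and Monemizadeh~\cite{ghm-meb} showed that its threshold is $2/\sqrt e$, both for insertion-only streams and for sliding windows.

\noindent\textbf{The $k$-center problem in the sliding window model}.
Let $\alpha$ be the ratio of the largest to the smallest nonzero distance. Cohen-Addad, Schwiegelshohn and Sohler~\cite{css} gave a $(6+\eps)$-approximation with $O((k/\eps)\log\alpha)$ points. In the oracle model, they showed that a factor below $4$ needs $\Omega(N^{1/3})$ points. In Euclidean space, Kim~\cite{kim} obtained the factor $c+2\sqrt3+\eps$ with $O((k/\eps)\log\alpha)$ points from any static $c$-approximation. Smaller factors are available in space exponential in the dimension~\cite{bmz,kim,ppp}.

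Recently, Giliberti et al.~\cite{ghm-center} settled the oracle model. They gave a $(4+\eps)$-approximation with $O((k^2/\eps)\log 2\alpha)$ points and a $(2+\eps)$-approximation with $O(k\sqrt{(N/\eps)\log 2\alpha})$ points. They also proved that the factor $4$ needs $\Omega(\sqrt{kN})$ points.

\subsection{Detailed Comparison with~\cite{css,ghm-center}}

The lower bounds of~\cite{css,ghm-center} hide a point in one part of the stream and make it far from the points that arrive later. We follow this plan. In the oracle model it works because a discarded point is lost completely, so the adversary may choose its distances freely. The usual embedding of such an instance into $L_\infty$ has dimension $N$. A single point is then larger than the lower bound, and nothing follows.

In our instances all distances are determined by descriptions of $N^{o(1)}$ bits. We arrange the stream along a tree, so that each point carries little information about the past, and we use many clusters that overlap according to a finite geometry. The argument that a small memory cannot notice a planted point is standard, and related arguments appear in~\cite{as,ghm-meb}. The new part is the construction of the instances.

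\subsection{Our Contribution}

Our main result is a lower bound for the $L_\infty$-metric (Theorem~\ref{thm:linf}). Every randomized algorithm with a factor below $3$ needs $N^{1/2-o(1)}$ bits on instances with $k,d=N^{o(1)}$ and $\alpha\le3$. In terms of $k$ and $d$, the bound is
\[
(kd)^{\Omega\left(\sqrt{\log (kd)/\log\log (kd)}\right)}.
\]
It holds for algorithms that return only the centers, and for algorithms that return only the radius. For algorithms whose centers are points of the window, it holds for every factor below $4$. As far as we know, no superpolynomial lower bound for unrestricted algorithms was known for any factor above $2$.

For finite metric spaces, we prove that the same tasks need $2^{\Omega(k)}$ bits in a space whose points have $O(k^2)$-bit names (Theorem~\ref{thm:finite}).

To show that these factors are tight, we give a $(3+\eps)$-approximation in polynomial space (Theorem~\ref{thm:upper}). It is a direct combination of online set cover~\cite{aaabn} with the representative points of~\cite{css}. Together with the algorithm of~\cite{ghm-center}, this determines the space needed in the $L_\infty$-metric, up to $N^{o(1)}$ and factors polynomial in $k$, $d$ and the coordinate length (Corollary~\ref{cor:all}).

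\begin{center}
\begin{tabular}{l|c|c|c}
factor $\rho$ & $\;1\le\rho<2\;$ & $\;2<\rho<3\;$ & $\;\rho>3\;$\\ \hline
insertion-only streams & $N$ & $1$ & $1$\\
sliding windows & $N$ & $\sqrt N$ & $1$
\end{tabular}
\end{center}

These results concern space only, and our algorithm uses exhaustive search. We do not treat the boundary factors themselves. Our lower bounds do not apply to the Euclidean metric. They show that a polynomial-space Euclidean algorithm with a factor below $3$ must use a property that fails for some norm.

\section{Preliminaries}

Let $\M$ be a metric space known to the algorithm. We write $B(c,r)$ for the closed ball of radius $r$ around $c$, and $[n]$ for $\{1,\dots,n\}$. In the $L_\infty$-metric, every set of diameter at most $2$ lies in a unit ball.

The \emph{window} consists of the last $N$ points of the stream, and its points are called \emph{alive}. Let $\rst$ be the smallest radius such that $k$ balls with centers in $\M$ cover the window. A \emph{$\rho$-approximation} returns at most $k$ centers whose balls of radius $\rho\rst$ cover the window. We compare with this $\rst$ also when the algorithm has to return alive centers. A \emph{$\rho$-estimate} is a number between $\rst$ and $\rho\rst$. Our lower bounds apply to each of the following tasks.
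\begin{itemize}
\item[(T1)] A $\rho$-approximation for some $\rho<3$.
\item[(T2)] A $\rho$-approximation with alive centers for some $\rho<4$.
\item[(T3)] A $\rho$-estimate for some $\rho<3$.
\end{itemize}

In the lower bounds we count only the bits that the algorithm keeps between two arrivals. It has unlimited time and scratch space, a clock, and free access to a random string. The stream does not depend on this string. The algorithm has to succeed with probability at least $2/3$ on one query at the end of the stream.

We use the following facts about mutual information $I$, measured in bits~\cite{ct}.
\begin{itemize}
\item If $X_1,\dots,X_M,W$ are independent and $\sigma$ has $S$ bits, then $\sum_j I(X_j;W,\sigma)\le S$.
\item (Pinsker) The total variation distance between the law of $(X,Y)$ and the product of its marginals is at most $\sqrt{I(X;Y)(\ln2)/2}$.
\item (Fano) If a uniform bit $X$ can be guessed from $Y$ with probability at least $0.6$, then $I(X;Y)\ge 1-H(0.4)>1/35$.
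\end{itemize}

\section{The Reduction}
\label{sec:reduction}

We first describe the argument that our two lower bounds share. The stream consists of $T$ blocks, and each block contains many batches of points with random \emph{labels}. Later points reveal random \emph{keys}. A block forces additional centers if one of its labels equals the keys revealed after it. A small memory cannot recognize such a block, so it has to remember something about every block.

Fix integers $b\ge2$ and $h\ge1$ and a finite set $\K$ of keys. A \emph{leaf} is a string $t=t_1\cdots t_h\in[b]^h$. We order the $T=b^h$ leaves lexicographically. The \emph{split level} of two distinct leaves is the first position in which they differ. A \emph{node} is a nonempty prefix of a leaf. The nodes $t_1\cdots t_{\ell-1}i$ with $\ell\in[h]$ and $i<t_\ell$ are \emph{visible} from $t$. Note that no prefix of $s$ is visible from a leaf $t\le s$.

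A \emph{key assignment} $\kappa$ maps the nodes to $\K$. A \emph{label} is an element $\lambda=(\lambda_1,\dots,\lambda_h)$ of $\K^h$. The keys on the path to a leaf $s$ form the label
\[
\kappa[s]=\bigl(\kappa(s_1),\kappa(s_1s_2),\dots,\kappa(s_1\cdots s_h)\bigr).
\]

\begin{definition}
A \emph{hard family} in $\M$ with parameters $g$ and $k_0<k_1$ consists of the following.
\begin{itemize}
\item For all $t,\lambda,\kappa$, a \emph{batch} $\Pi(t,\lambda,\kappa)$. This is a list of $g$ points that depends on $\kappa$ only through the keys of the nodes visible from $t$.
\item For all $s,\kappa$, a nonempty set $Z(s,\kappa)$ of at most $k_0$ points, called \emph{anchors}.
\item For all $s<t$ and $\kappa$, a set of labels that are called \emph{bad} for $(s,t,\kappa)$.
\end{itemize}
Let $Y(s,\kappa)$ be the union of $Z(s,\kappa)$ and all $\Pi(t,\lambda,\kappa)$ such that $t>s$ and $\lambda$ is not bad for $(s,t,\kappa)$. We require the following for all $s$ and $\kappa$.
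\begin{itemize}
\item[\textup{(H1)}] For each $t>s$, the fraction of bad labels is at most $10^{-4}T^{-2}$.
\item[\textup{(H2)}] $Y(s,\kappa)$ can be covered by $k_0$ unit balls, and $Y(s,\kappa)\cup\bigcup_\lambda\Pi(s,\lambda,\kappa)$ can be covered by $k_1$ unit balls.
\item[\textup{(H3)}] $Z(s,\kappa)\cup\Pi(s,\kappa[s],\kappa)$ cannot be covered by fewer than $k_1$ balls of radius less than $3$.
\item[\textup{(H4)}] All distances among batch points and anchors are even integers.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:reduction}
Suppose that $\M$ has a hard family. Let $\{0,6\}\subseteq\Lambda\subseteq\mathbb{R}$, and let the distance in $\M\times\Lambda$ be the maximum of the distances in the two factors. For $k=k_0+k_1$ and $N=100T^2g+2k_0+g$, each of the tasks \textup{(T1)--(T3)} in $\M\times\Lambda$ needs at least $T/35$ bits.
\end{lemma}

\begin{proof}
Consider an algorithm with $S$ bits. We may assume $S\le T$. Let $M=100T$. For $\xi\in\{0,1\}$, we call $\M\times\{6\xi\}$ \emph{copy $\xi$}.

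\smallskip\noindent\textbf{The streams.}
Take a key assignment $\kappa$, and for each leaf $t$ take a bit $\xi_t$ and labels $\lambda^{t,1},\dots,\lambda^{t,M}$. \emph{Block $t$} consists of the batches $\Pi(t,\lambda^{t,j},\kappa)$, $j\in[M]$, placed in copy $\xi_t$. The stream starts with all $T$ blocks in order.

To \emph{ask about $s$}, we append $Z(s,\kappa)$ in both copies. For (T3) we also append $\Pi(s,\kappa[s],\kappa)$ in copy $1$. Then we repeat an anchor until the window starts with the first point of block $s$. This is possible by the choice of $N$. The appended points depend only on $s$ and $\kappa$.

From the answer of the algorithm we guess $\xi_s$. For (T1) and (T2), we guess $0$ if and only if at least $k_1$ centers have last coordinate less than $3$. For (T3), we guess $0$ if and only if the estimate is at least $3$.

In the \emph{uniform experiment}, all bits, labels and keys are independent and uniform. The \emph{planted experiment for $s$} is the same, except that we draw $\iota\in[M]$ uniformly and reset the keys of the prefixes of $s$ so that $\kappa[s]=\lambda^{s,\iota}$.

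\smallskip\noindent\textbf{The guess is good in the planted experiment.}
The labels of the blocks after $s$ are independent of $\kappa$, and there are at most $100T^2$ of them. By (H1), with probability at least $0.99$ none of them is bad. Assume this, and assume that the algorithm succeeds.

Consider (T1) and (T2). By (H2), the alive points in copy $\xi_s$ can be covered by $k_1$ unit balls, and those in the other copy by $k_0$ unit balls. So $\rst\le1$. The returned centers therefore cover the window with a radius less than $3$; for (T2) this follows from (H4). Copy $\xi_s$ contains the anchors and the batch $\Pi(s,\kappa[s],\kappa)$. Projecting to $\M$ and using (H3), we see that at least $k_1$ centers have a last coordinate at distance less than $3$ from $6\xi_s$. At most $k_0<k_1$ other centers exist, so the guess is correct.

Consider (T3). If $\xi_s=1$, then $\rst\le1$ by (H2). If $\xi_s=0$, then by (H3) a cover with radius less than $3$ needs $k_1$ balls for each copy, and no such ball meets both copies. As $2k_1>k$, we get $\rst\ge3$. Again the guess is correct.

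Hence the guess is correct with probability at least $0.99\cdot 2/3=0.66$.

\smallskip\noindent\textbf{The two experiments are close.}
Let $W$ consist of the random string, all bits $\xi_t$, the labels outside block $s$, and the keys of the nodes that are not prefixes of $s$. Let $\sigma$ be the memory after block $s$. No prefix of $s$ is visible from a leaf $t\le s$. So $\sigma$ is a function of $W$ and the labels of block $s$, and $(W,\sigma)$ has the same law in both experiments. Whether the guess is correct is a function of $(W,\sigma,\kappa[s])$, and it is the same function in both experiments.

In the uniform experiment $\kappa[s]$ is uniform and independent of $(W,\sigma)$. In the planted experiment it equals $\lambda^{s,\iota}$. By Pinsker's inequality and concavity, the two laws of $(W,\sigma,\kappa[s])$ have total variation distance at most
\[
\frac1M\sum_{j=1}^M\sqrt{\frac{\ln2}{2}\,I(\lambda^{s,j};W,\sigma)}\le\sqrt{\frac{S\ln2}{2M}}<0.06 .
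\]
So for every $s$, the guess is correct with probability at least $0.6$ in the uniform experiment.

\smallskip\noindent\textbf{Counting bits.}
In the uniform experiment, let $\tau$ be the memory after the last block, and let $V$ consist of $\kappa$ and the random string. For every $s$, the guess about $s$ is a function of $(V,\tau)$. The bits $\xi_s$ and $V$ are independent. By Fano's inequality, $S\ge\sum_s I(\xi_s;V,\tau)\ge T/35$.
\qed
\end{proof}

\section{The k-Center Problem in the $L_\infty$-Metric}
\label{sec:linf}

We now build a hard family in the $L_\infty$-metric in which $T$ exceeds every fixed power of $k$ and $d$.

The idea is as follows. Each point has a vector of $h$ colors. A batch contains one point for each vector of a \emph{grid} that depends on the leaf, and these points have pairwise distance $6$. Later points whose vectors lie in the same grid can be grouped along the rows of the grid. There are fewer rows than vectors, so they need fewer balls. All other later points are grouped by their vectors, and each such group gets an anchor. The keys make these anchors far from the planted batch.

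\subsection{Colors and Lines}

We need many subspaces of a small vector space that have no short connections through their complement. We take the directions from the moment curve, as in Wenger's graphs~\cite{wenger}, and select subsets of them by a Reed--Solomon code.

Let $h\ge2$ and $D=2h$. Choose a prime $q$ with $hD<q\le2hD$, and let $Q=q^D$. Note that $Q\ge11^4>10^4$. The \emph{colors} are the elements of the $\F_q$-vector space
\[
\Gamma=\F_q^D\times(\F_{Q^2})^3,\qquad|\Gamma|=Q^7 .
\]
Fix an injection $\zeta:[D]\times\F_Q\to\F_{Q^2}$. The set $\Delta$ of \emph{directions} consists of the vectors
\[
\delta_{j,y}=\bigl(e_j,\ \zeta(j,y),\ \zeta(j,y)^2,\ \zeta(j,y)^3\bigr),\qquad j\in[D],\ y\in\F_Q ,
\]
where $e_j$ is the $j$th unit vector. A \emph{line} is a set $c+\F_q\delta$ with $c\in\Gamma$ and $\delta\in\Delta$. Two distinct colors are \emph{collinear} if they lie on a common line.

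Let $b=Q^h$, and let $f_1,\dots,f_b$ be the polynomials over $\F_Q$ of degree less than $h$. Fix distinct $\omega_1,\dots,\omega_D\in\F_Q$. For $i\in[b]$ let
\[
\Delta_i=\{\delta_{j,f_i(\omega_j)}:j\in[D]\},\qquad J_i=\mathrm{span}_{\F_q}\Delta_i .
\]
The projection to the first $D$ entries is a bijection from $J_i$ to $\F_q^D$, so $|J_i|=Q$.

\begin{lemma}
\label{lem:geometry}
The following statements hold.
\begin{itemize}
\item[\textup{a)}] Two collinear colors determine the direction of their line.
\item[\textup{b)}] A line whose direction is not in $\Delta_i$ contains at most one color of $J_i$.
\item[\textup{c)}] A color outside $J_i$ is collinear with at most one color of $J_i$.
\item[\textup{d)}] If $i\ne i'$, then $|\Delta_i\setminus\Delta_{i'}|\ge h$.
\end{itemize}
\end{lemma}

\begin{proof}
Replacing the first $D$ entries by their sum is an $\F_q$-linear map. It sends distinct directions to vectors $(1,\zeta,\zeta^2,\zeta^3)$ with distinct $\zeta$. By the Vandermonde determinant, any four distinct directions are linearly independent. This gives a).

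We claim that for $\delta,\delta'\in\Delta\setminus\Delta_i$, possibly equal, and $\gamma,\gamma'\in\F_q$,
\begin{equation}
\label{eq:span}
\gamma\delta+\gamma'\delta'\in J_i\quad\Longrightarrow\quad\gamma\delta+\gamma'\delta'=0 .
\end{equation}
Let $\eta,\eta'\in\Delta_i$ have the same first $D$ entries as $\delta,\delta'$. A vector of $J_i$ is determined by these entries, so $\gamma\delta+\gamma'\delta'=\gamma\eta+\gamma'\eta'$. The sets $\{\delta,\delta'\}$ and $\{\eta,\eta'\}$ are disjoint, and their union is linearly independent. Hence both sides are $0$.

Statement b) is the case $\gamma'=0$. For c), let $c\notin J_i$ and let $c+\gamma\delta$ and $c+\gamma'\delta'$ lie in $J_i$. Then $\delta,\delta'\notin\Delta_i$, since otherwise $c\in J_i$. The difference of the two colors lies in $J_i$, so it is $0$ by~\eqref{eq:span}. Finally, $f_i$ and $f_{i'}$ agree in fewer than $h$ of the $2h$ places $\omega_j$, which gives d).
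\qed
\end{proof}

For collinear colors $c,c'$, let $\dir(c,c')$ be the direction of their line. For all other pairs, including $c=c'$, let $\dir(c,c')$ be an arbitrary fixed direction.

\subsection{The Points}

We use the tree of Section~\ref{sec:reduction} with these values of $b$ and $h$, so $T=Q^{h^2}$. Let $m=Q^{3h}$. A key is a function from $\Delta$ to $[m]$. Fix a key assignment $\kappa$.

The \emph{grid} of a leaf $t$ is $G_t=J_{t_1}\times\dots\times J_{t_h}\subseteq\Gamma^h$. It has $g=Q^h$ elements. An \emph{item} is a triple $(t,a,\lambda)$ of a leaf, a vector $a\in G_t$ and a label. It \emph{refuses} the direction $\delta$ at level $\ell$ if
\[
\lambda_\ell(\delta)=\kappa(t_1\cdots t_\ell)(\delta).
\]
Two items $(t,a,\lambda)$ and $(t',a',\lambda')$ are \emph{compatible} if $a=a'$, or if there are a level $\ell$ and a direction $\delta$ such that
\begin{itemize}
\item[(C1)] $t$ and $t'$ agree in the first $\ell-1$ positions,
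\item[(C2)] $a$ and $a'$ differ exactly in entry $\ell$, and $a'_\ell-a_\ell\in\F_q\delta$,
\item[(C3)] $\delta\notin\Delta_{t_\ell}\cup\Delta_{t'_\ell}$, and
\item[(C4)] neither item refuses $\delta$ at level $\ell$.
\end{itemize}

We map each item $(t,a,\lambda)$ to a point with four types of coordinates. The set of coordinates does not depend on $\kappa$. Below, $\ell\in[h]$ and $i\in[b]$.

\smallskip\noindent\textbf{Type I.} There is a coordinate $(\ell,i,c)$ for each $c\in J_i$.
\begin{itemize}
\item If $t_\ell=i$, the value is $0$ when $a_\ell=c$, and $6$ otherwise.
\item If $t_\ell\ne i$, the value is $2$ when $a_\ell=c$, or when $a_\ell$ lies outside $J_i$ and is collinear with $c$. Otherwise it is $4$.
\end{itemize}

\noindent\textbf{Type II.} There is a coordinate $(\ell,i,u,v,\mu)$ for each $\mu\in[m]$ and all $u,v\in\Gamma^h$ that differ in some entry $j\ge\ell$. With $\delta=\dir(u_\ell,v_\ell)$, the value is
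\[
\begin{cases}
0&\text{if } a=u,\ t_\ell=i \text{ and } \lambda_\ell(\delta)=\mu,\\
4&\text{if } a=v,\ t_\ell>i \text{ and } \kappa(t_1\cdots t_{\ell-1}i)(\delta)=\mu,\\
2&\text{otherwise.}
\end{cases}
\]

\noindent\textbf{Type III.} There is a coordinate for each $v\in\Gamma^h$. The value is $4$ if $a=v$, and $2$ otherwise.

\smallskip\noindent\textbf{Type IV.} There is a coordinate $(\ell,i)$. The value is $4$ if $t_\ell=i$, and $2$ otherwise.

\smallskip
The batch $\Pi(t,\lambda,\kappa)$ lists the points of the items $(t,a,\lambda)$, $a\in G_t$, in a fixed order of $G_t$. Only Type II uses $\kappa$, and it uses only nodes visible from $t$.

\begin{lemma}
\label{lem:compatible}
The points of two compatible items have distance at most $2$.
\end{lemma}

\begin{proof}
Let the items be $(t,a,\lambda)$ and $(t',a',\lambda')$. Types III and IV take only the values $2$ and $4$.

Consider a coordinate $(\ell,i,c)$ of Type I. First let $a_\ell=a'_\ell$. If this color is $c$, both values lie in $\{0,2\}$. If it lies in $J_i\setminus\{c\}$, both lie in $\{4,6\}$. If it lies outside $J_i$, then $t_\ell,t'_\ell\ne i$ and the values are equal.

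Now let $a_\ell\ne a'_\ell$. Then (C1)--(C4) hold with this $\ell$ and some $\delta$. If $t_\ell,t'_\ell\ne i$, both values lie in $\{2,4\}$. Otherwise, by symmetry, let $t_\ell=i$, so that $a_\ell\in J_i$. By (C3) and Lemma~\ref{lem:geometry}b) we have $a'_\ell\notin J_i$, and hence $t'_\ell\ne i$. By Lemma~\ref{lem:geometry}c), $a_\ell$ is the only color of $J_i$ collinear with $a'_\ell$. So the two values are $0$ and $2$ if $a_\ell=c$, and they are $6$ and $4$ otherwise.

Consider a coordinate $(\ell,i,u,v,\mu)$ of Type II. Suppose that the first item has value $0$ and the second has value $4$. Then $a=u\ne v=a'$, so (C1)--(C4) hold with some level $j$ and some direction $\delta$. Since $j$ is the only entry in which $u$ and $v$ differ, $j\ge\ell$. Since $t_\ell=i<t'_\ell$, (C1) gives $j\le\ell$. So $j=\ell$, and $\delta=\dir(u_\ell,v_\ell)$ by Lemma~\ref{lem:geometry}a). Using (C1) again,
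\[
\lambda_\ell(\delta)=\mu=\kappa(t'_1\cdots t'_{\ell-1}i)(\delta)=\kappa(t_1\cdots t_\ell)(\delta).
\]
Thus the first item refuses $\delta$ at level $\ell$, which contradicts (C4).
\qed
\end{proof}

\subsection{The Anchors}

Fix a leaf $s$. Let $\mathcal{A}_s$ be the set of pairs $(\ell,v)$ such that $\ell\in[h]$, $v\in\Gamma^h\setminus G_s$, and $v_j\in J_{s_j}$ for all $j<\ell$. Its size
\[
A=\sum_{\ell=1}^h\bigl(Q^{\ell-1}Q^{7(h-\ell+1)}-Q^h\bigr)
\]
does not depend on $s$. The \emph{class} of $(\ell,v)$ consists of the items $(t,v,\lambda)$ such that $t>s$ and the split level of $s$ and $t$ is $\ell$. Every item $(t,a,\lambda)$ with $t>s$ and $a\notin G_s$ lies in a class.

The set $Z(s,\kappa)$ contains one anchor $z(\ell,v)$ for each $(\ell,v)\in\mathcal{A}_s$. To define it, we start from the point of one item of the class, or from $(2,\dots,2)$ if the class is empty. Then we overwrite the following coordinates.
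\begin{itemize}
\item For each $u\in G_s$, we put $6$ in the Type II coordinate $(\ell,s_\ell,u,v,\mu)$ with $\mu=\kappa(s_1\cdots s_\ell)(\dir(u_\ell,v_\ell))$. This coordinate exists, because $v_j\notin J_{s_j}$ for some $j\ge\ell$.
\item We put $6$ in the Type III coordinate $v$, and $0$ in all other Type III coordinates.
\item We put $6$ in the Type IV coordinates $(j,s_j)$ with $j<\ell$, and $0$ in $(\ell,s_\ell)$.
\end{itemize}
Every item of the class has value $4$ wherever we put $6$, and value $2$ wherever we put $0$. The items of a class are pairwise compatible. By Lemma~\ref{lem:compatible}, a class together with its anchor has diameter at most $2$, so it lies in a unit ball.

Let $t>s$ have split level $\ell$ with $s$. We call $\lambda$ bad for $(s,t,\kappa)$ if $\lambda_\ell$ and $\kappa(t_1\cdots t_\ell)$ agree on all of $\Delta_{s_\ell}\setminus\Delta_{t_\ell}$. Finally, let
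\[
k_0=A+\frac{hD}{q}\,Q^h,\qquad k_1=A+Q^h .
\]
We have $k_0<k_1$ because $q>hD$.

\begin{lemma}
\label{lem:linf-hard}
These batches, anchors and bad labels form a hard family.
\end{lemma}

\begin{proof}
(H1) By Lemma~\ref{lem:geometry}d), the fraction of bad labels is at most $m^{-h}=T^{-3}$, and $T>10^4$.

(H2) The anchors and their classes are covered by $A$ unit balls. It remains to cover the items with $a\in G_s$. Items with the same vector are compatible, so $Q^h$ unit balls cover all of them, including the items of leaf $s$. This gives the bound $k_1$.

For the bound $k_0$, let $\ell\in[h]$ and $\delta\in\Delta_{s_\ell}$. An \emph{$(\ell,\delta)$-row} is obtained from a vector of $G_s$ by adding all multiples of $\delta$ to entry $\ell$. These rows partition $G_s$ into $Q^h/q$ sets, so there are $hDQ^h/q$ rows in total.

Consider an item $(t,a,\lambda)$ such that $t>s$, $a\in G_s$ and $\lambda$ is not bad. Let $\ell$ be the split level of $s$ and $t$. There is a direction $\delta\in\Delta_{s_\ell}\setminus\Delta_{t_\ell}$ that the item does not refuse at level $\ell$. We assign the item to the $(\ell,\delta)$-row through $a$. Two items assigned to the same row have equal vectors or satisfy (C1)--(C4). So one unit ball per row suffices.

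(H3) We show that the $A$ anchors and the $Q^h$ points of the items $(s,u,\kappa[s])$, $u\in G_s$, have pairwise distance $6$. In each case we name a coordinate with the values $0$ and $6$.
\begin{itemize}
\item For two items with vectors $u\ne u'$, choose $\ell$ with $u_\ell\ne u'_\ell$, and take the Type I coordinate $(\ell,s_\ell,u_\ell)$.
\item For $z(\ell,v)$ and $z(\ell',v')$ with $v\ne v'$, take the Type III coordinate $v$.
\item For $z(\ell,v)$ and $z(\ell',v)$ with $\ell<\ell'$, take the Type IV coordinate $(\ell,s_\ell)$.
\item For $z(\ell,v)$ and the item with vector $u$, take the Type II coordinate that was overwritten for $u$. The item has value $0$ there, because entry $\ell$ of its label is $\kappa(s_1\cdots s_\ell)$.
\end{itemize}
A ball of radius less than $3$ contains at most one of these $k_1$ points.

(H4) All coordinates lie in $\{0,2,4,6\}$.
\qed
\end{proof}

Our main theorem follows from Lemmas~\ref{lem:reduction} and~\ref{lem:linf-hard}.

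\begin{theorem}
\label{thm:linf}
For every integer $h\ge2$ there are integers $T\ge2^h$, $k$, $d$ and $N$ with
\[
k,d\le T^{19/h},\qquad T^2\le N\le T^{2+9/h},\qquad \log(kd)=O(h^2\log h),
\]
such that each of the tasks \textup{(T1)--(T3)} in $\mathbb{R}^d$ with the $L_\infty$-metric needs at least $T/35$ bits. This holds even if all input points lie in $\{0,2,4,6\}^d$. As $h\to\infty$, we have $k,d=N^{o(1)}$, and the bound is both $N^{1/2-o(1)}$ and $(kd)^{\Omega(\sqrt{\log(kd)/\log\log(kd)})}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:reduction} with $\Lambda=\mathbb{R}$, which adds one coordinate. Recall that $Q^h=T^{1/h}$. We have $k\le2(A+Q^h)\le2hQ^{7h}\le Q^{8h}$. Counting the four types of coordinates gives
\[
d\le hbQ+hbQ^{14h}m+Q^{7h}+hb+1\le5hQ^{18h}\le Q^{19h}.
\]
Moreover, $N=100T^2Q^h+2k_0+Q^h\le T^2Q^{9h}$. Since $\log Q=O(h\log h)$, we get $\log(kd)=O(h^2\log h)$. Hence $h=\Omega(\sqrt{\log(kd)/\log\log(kd)})$, and the last claim follows from $T\ge(kd)^{h/38}$.
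\qed
\end{proof}

\section{The k-Center Problem in Finite Metric Spaces}
\label{sec:finite}

If we may choose the metric, one center can serve all levels of the tree. Each level then costs only one more center, and the lower bound becomes exponential in $k$.

Let $b\ge2$, $h\ge1$ and $\K=[10^4hT^2]$. A \emph{color vector} is now a vector $a$ with $a_\ell\in[h-\ell+1]$ for all $\ell\in[h]$. A \emph{table} is a function $\theta:[h]\times[b]\to\K$. We define a graph with the following vertices.
\begin{itemize}
\item A \emph{data vertex} $(t,a,\lambda,\eta)$ for each leaf $t$, color vector $a$, label $\lambda$, and function $\eta$ from $\{(\ell,i):i<t_\ell\}$ to $\K$.
\item A vertex $w_t$ for each leaf $t$. It is adjacent to all data vertices with leaf $t$.
\item A \emph{hub} $x(s,\theta,c)$ for each leaf $s$, table $\theta$ and $c\in[h]$, and a vertex $z(s,\theta,c)$ whose only neighbor is this hub.
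\end{itemize}
The hub $x(s,\theta,c)$ is adjacent to $(t,a,\lambda,\eta)$ if and only if $s<t$ and, with $\ell$ the split level of $s$ and $t$,
\begin{itemize}
\item[(E1)] $a_\ell=c$,
\item[(E2)] $\eta(j,i)=\theta(j,i)$ for all $j\le\ell$ and $i<t_j$, and
\item[(E3)] $\lambda_j\ne\theta(j,t_j)$ for all $j\le\ell$.
\end{itemize}
There are no other edges. The graph is bipartite, with the hubs and the vertices $w_t$ on one side. Let $\M$ be its vertex set, where the distance is the minimum of $6$ and the graph distance.

For a leaf $t$ and a key assignment $\kappa$, let $\theta_t(\ell,i)=\kappa(t_1\cdots t_{\ell-1}i)$, and let $\eta_t$ be the restriction of $\theta_t$ to the pairs with $i<t_\ell$. The batch $\Pi(t,\lambda,\kappa)$ lists the $g=h!$ vertices $(t,a,\lambda,\eta_t)$. The anchors for $s$ are $z_c=z(s,\theta_s,c)$, $c\in[h]$, and we write $x_c$ for their hubs. A label $\lambda$ is bad for $(s,t,\kappa)$ if it agrees with $\kappa[t]$ in some entry.

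\begin{lemma}
\label{lem:finite-hard}
This is a hard family with $k_0=h$ and $k_1=h+1$.
\end{lemma}

\begin{proof}
The fraction of bad labels is at most $h/|\K|$, which gives (H1). Data vertices and anchors lie on the same side of the graph, which gives (H4).

For (H2), let $t>s$ have split level $\ell$ with $s$, and let $\lambda$ not be bad. We have $\theta_s(j,i)=\theta_t(j,i)$ for all $j\le\ell$ and all $i$. So $(t,a,\lambda,\eta_t)$ is adjacent to $x_{a_\ell}$. Hence the unit balls around $x_1,\dots,x_h$ cover $Y(s,\kappa)$. The unit ball around $w_s$ covers all batches of leaf $s$.

For (H3), consider at most $h$ balls of radius at most $2$ that cover the anchors. By (E1), no two of the hubs $x_c$ have a common neighbor, so the anchors have pairwise distance $6$. Thus there is exactly one ball for each $z_c$. Its center is $z_c$, $x_c$, or a data vertex adjacent to $x_c$. The first two have distance at least $3$ from all data vertices with leaf $s$, because $x_c$ is not adjacent to any of them and the graph is bipartite.

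In the third case, write the center as $y_c=(t^c,a^c,\lambda^c,\eta^c)$, and let $\ell(c)$ be the split level of $s$ and $t^c>s$. By (E1), $c\le h-\ell(c)+1$. So for each $j$, at most $h-j$ of these centers have $\ell(c)>j$. We can therefore choose a color vector $a$ such that
\begin{equation}
\label{eq:free}
a_j\ne a^c_j\quad\text{whenever }\ell(c)>j .
\end{equation}
We claim that the vertex $p=(s,a,\kappa[s],\eta_s)$ is not covered.

Otherwise $p$ and some $y_c$ have a common neighbor. Their leaves differ, so this neighbor is a hub $x'=x(s',\theta',c')$ with $s'<s<t^c$. Let $j$ be the split level of $s'$ and $s$, and let $\ell=\ell(c)$. The split level of $s'$ and $t^c$ is $\min(j,\ell)$.

If $j<\ell$, then (E1) gives $a_j=c'=a^c_j$, which contradicts~\eqref{eq:free}. If $j\ge\ell$, then (E2) for the edges $x'y_c$ and $x_cy_c$ gives
\[
\theta'(\ell,s_\ell)=\eta^c(\ell,s_\ell)=\theta_s(\ell,s_\ell)=\kappa(s_1\cdots s_\ell).
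\]
The right side is entry $\ell$ of the label of $p$. This contradicts (E3) for the edge $x'p$.
\qed
\end{proof}

A vertex is described by $O(hb\log|\K|)=O(h^2b\log b)$ bits. Lemma~\ref{lem:reduction} with $\Lambda=\{0,6\}$ now gives the following theorem.

\begin{theorem}
\label{thm:finite}
For all $h\ge1$ and $b\ge2$ there is a metric space with $n$ points, $\log n=O(h^2b\log b)$ and $\alpha\le6$, with the following property. For $k=2h+1$ and some $N=O(b^{2h}h!)$, each of the tasks \textup{(T1)--(T3)} needs at least $b^h/35$ bits. In particular, $2^{\Omega(k)}$ bits are needed when $\log n=O(k^2)$, and no bound of the form $f(k)\,(\log (nN))^{O(1)}$ is possible.
\end{theorem}

\section{The $(3+\eps)$-Approximation}
\label{sec:upper}

Let $\M$ have $n\ge2$ points, and let $\alpha$ be the ratio of its largest to its smallest nonzero distance. The algorithm has two parts: a procedure for a fixed estimate $r$ of the radius, and a choice among the estimates.

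For a fixed $r$, we cover the arriving points by balls of radius $r$, using the online set cover algorithm of Alon et al.~\cite{aaabn}. We recall it for completeness. Every $u\in\M$ has a weight $w(u)$, initially $1/(2n)$. Some points of $\M$ are \emph{open}, initially none. A point is \emph{covered} if it lies within distance $r$ of an open point. Let $L=\lceil2\ln n\rceil+1$ and
\[
\Phi=\sum_{v\in\M\text{ not covered}}\exp\bigl(L\cdot w(B(v,r))\bigr).
\]
When a point $p$ arrives, we repeat the following \emph{step} while $p$ is not covered. We double all weights in $B(p,r)$, and we open at most $L$ points so that $\Phi$ is not larger than before the step.

\begin{lemma}[after~\cite{aaabn}]
\label{lem:cover}
Every step can be carried out. If the points that have arrived can be covered by $k$ balls of radius $r$, there are at most $K=k\lceil\log_2 (2n)\rceil$ steps.
\end{lemma}

\begin{proof}
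Initially $\Phi\le ne^{L/2}<e^L$. While $\Phi<e^L$, every uncovered $v$ has $w(B(v,r))<1$. So the weight increases $w^+(u)$ of a step sum to less than $1$. Draw $L$ times independently, each time opening $u$ with probability $w^+(u)$ and nothing with the remaining probability. An uncovered $v$ stays uncovered with probability at most $\exp(-L\cdot w^+(B(v,r)))$. This cancels the growth of its term, so $\Phi$ does not grow in expectation, and a suitable choice exists.

Each step doubles the weight of one of the $k$ centers of the assumed cover, and this weight is less than $1$ before the step. That happens at most $\lceil\log_2(2n)\rceil$ times for each center.
\qed
\end{proof}

We divide the stream into \emph{phases} and run this procedure from scratch in each phase. If a point $p$ would need step $K+1$, we end the phase, and $p$ becomes the first point of the next one. By Lemma~\ref{lem:cover}, a new phase can always process its first point. Also by Lemma~\ref{lem:cover}, a finished phase together with the next point cannot be covered by $k$ balls of radius $r$.

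Each point is assigned to an open point of its phase within distance $r$. The \emph{representative} of an open point is the latest point assigned to it. We keep only the last two phases. For each of them we store its starting time, the points that caused steps, the open points, and the representatives with their arrival times. The weights can be recomputed from these $O(KL)=O(k\log^2n)$ points.

\begin{lemma}
\label{lem:query}
From the stored data we can either conclude that $\rst>r$, or find both $k$ centers that cover the window with radius $3r$ and $k$ alive centers that cover it with radius $4r$.
\end{lemma}

\begin{proof}
If there is a previous phase and its first point is alive, then $\rst>r$. Otherwise every alive point belongs to a stored phase. It lies within distance $2r$ of a representative that is not older than it, and hence alive.

We search for $k$ balls of radius $r$ that cover the alive representatives. If there are none, then $\rst>r$. Otherwise their centers cover the window with radius $3r$. Choosing one alive representative from each ball that contains one gives the radius $4r$.
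\qed
\end{proof}

We use the estimate $0$ and a geometric sequence of estimates with ratio $1+\eps/4$, from the smallest nonzero distance until the largest distance is reached. One estimate lies in $[\rst,(1+\eps/4)\rst]$. We answer with the smallest estimate for which Lemma~\ref{lem:query} finds centers.

\begin{theorem}
\label{thm:upper}
For every known metric space with $n$ points and every $\eps\in(0,1]$, there is a deterministic sliding window algorithm that gives a $(3+\eps)$-approximation, and a $(4+\eps)$-approximation with alive centers. It stores $O((k/\eps)\log^2n\log2\alpha)$ points and arrival times.
\end{theorem}

The theorem applies to every norm on $\mathbb{R}^d$. Let the input come from a known set with nonzero distances in $[1,\alpha]$, so that $\rst=0$ or $\rst\ge1/2$. Optimal centers can be chosen within distance $2\alpha$ of a fixed point of this set. Extend the set to a maximal $\eps$-separated subset $\M$ of that ball. Restricting the centers to $\M$ increases $\rst$ by a factor of at most $1+2\eps$. By a volume argument, $\log|\M|=O(d\log(2\alpha/\eps))$. So the number of stored points is polynomial in $k$, $d$, $1/\eps$ and $\log2\alpha$.

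For the $L_\infty$-metric, we can now state the space needed for all factors other than $2$ and $3$.

\begin{corollary}
\label{cor:all}
Consider points from $\{0,\dots,U\}^d$ under the $L_\infty$-metric. Let $\beta(\rho)$ be the infimum of all $\beta\ge0$ such that a randomized $\rho$-approximation with $N^\beta\cdot\mathrm{poly}(k,d,\log N,\log U)$ bits exists. Then
\[
\beta(\rho)=\begin{cases}1&\text{if }1\le\rho<2,\\ 1/2&\text{if }2<\rho<3,\\ 0&\text{if }\rho>3.\end{cases}
\]
For algorithms with alive centers, the value is $1/2$ if $2<\rho<4$, and $0$ if $\rho>4$.
\end{corollary}

\begin{proof}
The value $0$ follows from Theorem~\ref{thm:upper} with $\M=\{0,\frac12,1,\dots,U\}^d$, which contains optimal centers. The lower bounds of $1/2$ follow from Theorem~\ref{thm:linf}.

For the upper bounds of $1/2$ we use the algorithm of~\cite[Sections 3.1 and 5]{ghm-center}. Given $G$ estimates, it stores $O(k\sqrt{NG})$ points. For each estimate $r$, it returns at most $k$ alive centers that cover the window with radius $2r$, or it reports that the window has $k+1$ points with pairwise distances greater than $2r$. In the second case $\rst>r$ also for unrestricted centers. The estimates $0$ and $\frac12(1+\eps/2)^i\le U$, $i\ge0$, thus give a $(2+\eps)$-approximation for any fixed $\eps\in(0,1]$.

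For $\rho<2$, storing the window suffices, and the lower bound is in Appendix~A.
\qed
\end{proof}

\appendix
\section{Approximation Factors below 2}

The following bound is a standard reduction from the indexing problem. No point expires in it, so it also holds for insertion-only streams.

\begin{lemma}
Let $m\ge1$, $k=d=2m+1$ and $N=2^m+2m$. For $\rho<2$, a $\rho$-approximation for points from $\{0,2,4,6\}^d$ under the $L_\infty$-metric needs $\Omega(N)$ bits.
\end{lemma}

\begin{proof}
Take independent uniform bits $\xi_x$ for $x\in\{0,1\}^m$. For each $x$, insert the point $p_x$ whose first $m$ coordinates are $2+2x_1,\dots,2+2x_m$, whose next $m$ coordinates are $2$, and whose last coordinate is $6\xi_x$.

To ask about $y\in\{0,1\}^m$, insert a point $z_{j,\xi}$ for each $j\in[m]$ and $\xi\in\{0,1\}$. Its first $m$ coordinates are $2$, except that coordinate $j$ is $6-6y_j$. Its next $m$ coordinates are $0$, except that coordinate $m+j$ is $4$. Its last coordinate is $6\xi$.

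The point $z_{j,\xi}$ and all $p_x$ with $\xi_x=\xi$ and $x_j\ne y_j$ form a set of diameter at most $2$. These $2m$ sets contain every point except $p_y$, so $\rst\le1$. The points $p_y,z_{1,\xi_y},\dots,z_{m,\xi_y}$ have pairwise distance at least $4$. In a cover with radius less than $2$, a majority of the centers therefore has a last coordinate at distance less than $2$ from $6\xi_y$. This reveals $\xi_y$. As in the last step of the proof of Lemma~\ref{lem:reduction}, the memory has at least $2^m/35$ bits.
\qed
\end{proof}

\end{document}
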